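\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Optimal Model-Free Inference for Regression\\ with Covariates Subject to Limits of Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study generalized linear models in which any number of covariates may fall below limits of detection and no model is assumed for their distribution. Complete case analysis is commonly regarded as the only safe method in this setting, although a study of many exposures may contain no complete case. We show that the attainable precision is governed by an explicit divergence between intervals of linear predictors. We construct a confidence set and an estimator that attain this precision in finite samples, for every design and every parameter value, up to a complexity term linear in the sparsity and logarithmic in the sample size and dimension. For a fixed number of nonzero effects the estimator is asymptotically efficient, and nondetects in the remaining covariates cost nothing, even if those covariates outnumber the subjects. Under a relevance condition we give a polynomial-time algorithm and determine the minimax exponent as the number of effects grows. Without that condition, statistical query algorithms need essentially exhaustive search. For one censored covariate in normal linear regression we find exactly maximin tests, and show that a substitution test dominates the complete case $t$-test whatever the undetected values are.
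\end{abstract}

\section{Introduction}

An assay reports a concentration only when it exceeds the limit of detection. Of a smaller concentration one learns just that it lies between zero and the limit. Such nondetects are routine in exposure studies. In the survey data analyzed by \citet{KN}, for instance, they make up 27.8\% of the urine arsenobetaine measurements. The difficulty grows quickly with the number of chemicals. If thirty chemicals are detected independently, each with probability $0.7$, then a study of $5000$ subjects will most likely contain nobody in whom all thirty are detected.

When these measurements are covariates, complete case analysis is valid but wasteful, and substituting a constant for the nondetects biases the estimates \citep{Nie}. The usual remedy is to model the covariates. \citet{May} used a parametric model. \citet{KN} replaced it with a semiparametric accelerated failure time model, which \citet{Chen} extended to several covariates. \citet{Toloba} assumed that the censored covariate is independent of the others. Each approach restricts a part of the distribution that is never observed. The accepted justification is that nothing can be gained otherwise: \citet{KN} noted that a nonparametric treatment reduces to complete case analysis, and \citet{RS} showed that the censored records generally carry zero semiparametric information. That calculation, however, holds the limits, the dimension and the nonzero effects fixed as the sample size grows. It does not cover testing for no effect, weak effects, low limits, or many exposures.

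Work that avoids a covariate model has addressed other questions. \citet{MT} and \citet{FP} studied identification and inference with interval covariates. \citet{KZ} obtained finite-sample confidence sets for incomplete discrete choice models from least favorable likelihood ratios, leaving the size of those sets open. In high dimensions, \citet{LW} treated entries deleted at random, as did \citet{RC} for logistic regression, and \citet{CEM} allowed informative missingness given the conditional means of the missing entries. \citet{RT} allowed arbitrary bounded errors in the design, but their error bound does not vanish when the limits of detection are fixed.

In this article we determine how much can be learned without a covariate model, and construct procedures that learn it. Whether a subject is informative depends on which two parameter values are being compared, so we decide this separately for each pair. The resulting confidence set and estimator are optimal up to a complexity term, with no condition on the design beyond boundedness (Theorems \ref{t:set} and \ref{t:est}). To our knowledge, no such result was available even for one censored covariate. We then establish efficiency when the dimension exceeds the sample size (Theorem \ref{t:eff}), statistical and computational limits for many exposures (Theorems \ref{t:alg} and \ref{t:low}), and exact optimality for a single exposure (Theorem \ref{t:one}).

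Several ingredients are classical. Least favorable pairs go back to \citet{HS}, and we turn pairwise tests into an estimator as in \citet{Birge} and \citet{BBS}. Our local benchmark follows \citet{CL}. Theorem \ref{t:one} uses the geometry of convex Gaussian models \citep{Donoho,AK}. The algorithm combines test-wise deletion \citep{Strobl} with randomized greedy selection \citep{EY}, and its restart argument resembles that of \citet{JKS} for clustering. All proofs are in the Supplementary Material, which follows the Appendix.

\section{A model-free approach}\label{s:model}

For subject $i=1,\dots,n$, denote the response by $Y_i$ and the covariate vector by $D_i\in\mathbb R^p$, where $D_{i1}=1$ and $n,p\ge2$. For each coordinate we record an interval $[c_{ij}-r_{ij},c_{ij}+r_{ij}]$ containing $D_{ij}$. An observed value has $r_{ij}=0$. A concentration at or below its limit $L_j$ has $c_{ij}=r_{ij}=L_j/2$. Let $B_i$ be the product of these intervals, scaled so that $B_i\subset[-1,1]^p$. The data are $(Y_i,B_i)$, and we call any choice of $D_i\in B_i$, $i=1,\dots,n$, a \emph{completion}.

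Given all the $D_i$ and $B_i$, the responses are independent, with densities
\begin{equation}\label{glm}
\exp[\{y\varpi_i-b(\varpi_i)\}/\phi],\qquad \varpi_i=D_i'\theta_0,
\end{equation}
with respect to a fixed measure. The dispersion $\phi$ is known, and $b$ is finite on $\mathbb R$ with second derivative $\ddot b>0$. This covers normal, logistic and Poisson regression. The parameter space is $\Theta=\{\theta:\|\theta\|_1\le R\}$ with $R\ge1$. Write
\[
S(\theta)=\{1\}\cup\{j:\theta_j\ne0\},\qquad s(\theta)=|S(\theta)|,\qquad S=S(\theta_0),\qquad s=|S|.
\]
The value $s=p$ is allowed. Let $b_-$ and $b_+$ be the minimum and maximum of $\ddot b$ on $[-3R,3R]$. The letter $K$ denotes a positive constant that may change between occurrences. Unless stated otherwise, it depends only on $(b,\phi,R)$.

Under $\theta$, the linear predictor of subject $i$ can be any point of
\[
I_i(\theta)=\big[c_i'\theta-r_i'|\theta|,\ c_i'\theta+r_i'|\theta|\big],
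\]
where $|\theta|$ is taken coordinatewise. Given $\theta,\vartheta\in\Theta$, let $u_i\in I_i(\theta)$ and $v_i\in I_i(\vartheta)$ be a closest pair of points, and put $e_i=v_i-u_i$. Thus
\begin{equation}\label{gap}
|e_i|=\big\{|c_i'(\vartheta-\theta)|-r_i'|\theta|-r_i'|\vartheta|\big\}_+ .
\end{equation}
Define the \emph{separation}
\[
J(\theta,\vartheta)=\frac1\phi\sum_{i=1}^n\{b(v_i)-b(u_i)-\dot b(u_i)e_i\}.
\]
It is the smallest Kullback--Leibler divergence between a completion under $\theta$ and a completion under $\vartheta$. With $G(\theta,\vartheta)^2=\sum_ie_i^2$, Taylor's theorem gives
\begin{equation}\label{JG}
b_-G^2/(2\phi)\le J\le b_+G^2/(2\phi).
\end{equation}

Formula (\ref{gap}) shows what the information calculation misses. If all coefficients of $\theta$ are nonzero and $\vartheta$ is close enough to $\theta$, only complete cases contribute. But a nondetect widens $I_i(\theta)$ in proportion to the corresponding coefficient. It does no harm when that coefficient is zero under both values, and little harm when the product of coefficient and limit is small.

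\section{The minimax likelihood method}\label{s:method}

We compare $\vartheta$ with $\theta$ through the log likelihood ratio of their closest completions,
\[
T(\theta,\vartheta)=\frac1\phi\sum_{i=1}^n\{Y_ie_i-b(v_i)+b(u_i)\}.
\]
Subjects whose two intervals overlap contribute zero, and $T(\theta,\vartheta)=-T(\vartheta,\theta)$. Put
\[
\ell=\log(4Rnp^2),\qquad \Gamma=\Theta\cap(np)^{-1}\mathbb Z^p .
\]
For $0<\alpha<1$, our confidence set is
\[
\mathcal C=\{\theta\in\Theta:\ T(\theta,\vartheta)\le\log(1/\alpha)+\ell s(\vartheta)\ \text{for all }\vartheta\in\Gamma\}.
\]
For a penalty $\lambda\ge4\ell$, the \emph{minimax likelihood estimator} $\hat\theta$ is any minimizer over $\Theta$ of
\[
Q(\theta)=\sup_{\vartheta\in\Theta}\{T(\theta,\vartheta)-\lambda s(\vartheta)\}+\lambda s(\theta).
\]
A minimizer exists because $Q$ is lower semicontinuous. Without nondetects, $T$ is a difference of log likelihoods and $\hat\theta$ is the penalized maximum likelihood estimator.

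Direct minimization of $Q$ is impractical for large $p$, so we also consider a search procedure. Index sets $A\subset\{1,\dots,p\}$ always contain $1$. Let $\Delta_{iA}$ indicate that all coordinates of $D_i$ in $A$ are observed, and let $n_A=\sum_i\Delta_{iA}$. Let $\hat\theta^A$ maximize the likelihood of these $n_A$ subjects over the $\theta\in\Theta$ supported on $A$. Among the same subjects, let $\hat v^A_j$ be the empirical covariance between $c_{ij}$ and the residual $Y_i-\dot b(D_i'\hat\theta^A)$. Choose an upper bound $k$ for $s$ and a small constant $\rho\in(0,1)$. One run starts from $A=\{1\}$ and alternates two steps.

\medskip
\emph{Step} 1. Fitting and checking. Abandon the run if $n_A=0$. Otherwise compute
\[
\tau_A=\Big(\frac{k^3\ell}{\rho n_A}\Big)^{1/2},\qquad w_j=(\hat v_j^A)^2\,1(|\hat v_j^A|>\tau_A),\qquad W=\sum_{j\notin A}w_j .
\]
If $W\le k\tau_A^2/\rho$, stop and accept $A$.

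\medskip
\emph{Step} 2. Enlarging. Abandon the run if $|A|=k$. Otherwise draw $j\notin A$ with probability $w_j/W$, add it to $A$, and return to Step 1.

\medskip
We make $\lceil\rho^{-k}\log n\rceil$ independent runs and report $\tilde\theta=\hat\theta^A$ for a smallest accepted set $A$, or zero if there is none. Each run uses at most $k$ convex fits and $O(knp)$ further operations. For fixed $\rho$ and $k=O(\log n)$, the cost is polynomial in $n$ and linear in $p$.

\section{Finite-sample and asymptotic properties}

\subsection{Optimality at every design and parameter value}

In this subsection the boxes $B_i$ are fixed and arbitrary. In particular, there need be no complete case, and $\theta_0$ need not be identified. A confidence set is called valid if its coverage is at least $1-\alpha$ for every parameter value and every completion.

\begin{theorem}\label{t:set}
(What can be excluded.)

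(i) The set $\mathcal C$ is valid.

(ii) For every $\theta_0$, every completion and every $\varepsilon\in(0,1)$, with probability at least $1-1/n$ all $\theta\in\mathcal C$ satisfy
\[
(1-\varepsilon)J(\theta_0,\theta)\le\log(1/\alpha)+K\varepsilon^{-1}\{s+s(\theta)\}\ell .
\]

(iii) Let $\mathcal C^*$ be any valid confidence set. If $J=J(\theta_0,\theta)$ satisfies
\[
J+(8b_+J/b_-)^{1/2}\le\log\{1/(4\alpha)\},
\]
then $\pr_{\theta_0}(\theta\in\mathcal C^*)\ge1/2$ for some completion.
\end{theorem}

When $\log(1/\alpha)$ dominates $\{s+s(\theta)\}\ell$, the thresholds in (ii) and (iii) agree, including the leading constant. For fixed $\alpha<1/4$ they differ by a factor of order $\{s+s(\theta)\}\ell$.

The next result converts separation into estimation error. We measure error by a seminorm $N$, for example the absolute value of one coefficient or the Euclidean norm.

\begin{theorem}\label{t:est}
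(Estimation.) There is a constant $K_1=K_1(b,\phi,R)$ such that, for every $\theta_0$ and every completion, with probability at least $1-1/n$,
\begin{equation}\label{main}
J(\theta_0,\hat\theta)\le K_1\lambda s,\qquad s+s(\hat\theta)\le K_1s .
\end{equation}
On the same event, simultaneously for all seminorms $N$,
\[
N(\hat\theta-\theta_0)\le K(\lambda s)^{1/2}\,\omega_N(\theta_0),
\]
where
\[
\omega_N(\theta_0)=\max\{N(\theta-\theta_0):\theta\in\Theta,\ s(\theta)\le K_1s,\ J(\theta_0,\theta)\le1\}.
\]
Conversely, let $\theta_1$ attain this maximum. Every estimator has error at least $\omega_N(\theta_0)/2$ with probability at least $1/11$, at $\theta_0$ or at $\theta_1$, for some completion.
\end{theorem}

With $\lambda=4\ell$, the factor $(\lambda s)^{1/2}$ cannot be improved in general, apart from the argument of the logarithm. For a well-conditioned uncensored design, the Euclidean modulus $\omega_N$ has order $n^{-1/2}$, whereas the minimax error in normal regression has order $\{s\log(p/s)/n\}^{1/2}$ \citep{RWY}.

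To interpret the bound, take any group of $m$ subjects, and let $\langle x_i\rangle$ denote the root mean square of $x_i$ over the group. Suppose that
\[
\langle c_i'h\rangle-\langle r_i'|h|\rangle\ge\mu\|h\|_2\quad\text{whenever }s(h)\le K_1s ,
\]
which is a property of the recorded boxes. For $h=\hat\theta-\theta_0$, (\ref{gap}) gives $|c_i'h|\le|e_i|+r_i'|h|+2r_i'|\theta_0|$. Hence (\ref{main}) implies
\[
\mu\|\hat\theta-\theta_0\|_2\le K(\lambda s/m)^{1/2}+2\langle r_i'|\theta_0|\rangle .
\]
The two terms are the sampling error and the worst-case bias of substitution within the group. The bound holds for all such groups at once. The estimator therefore adapts to the best compromise between deleting and substituting, although that compromise depends on $\theta_0$.

\subsection{Many covariates}

We now suppose that subjects are sampled at random, and allow $p$ to grow with $n$. The regularity conditions are listed in the Appendix. The estimator $\hat\theta^S$ belongs to an oracle who knows which covariates matter and ignores nondetects in all the others.

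\begin{theorem}\label{t:eff}
(Efficiency.) Suppose Conditions \ref{c:iid}--\ref{c:gram} hold, $\lambda/\ell\to\infty$ and $\lambda/n\to0$. Then $\pr(\hat\theta=\hat\theta^S)\to1$, and $n^{1/2}(\hat\theta-\theta_0)_S$ converges weakly to $N(0,V)$, where
\[
V=\phi\,\big[E\{\Delta_S\,\ddot b(D'\theta_0)D_SD_S'\}\big]^{-1}.
\]
The law $N(0,V)$ gives the local asymptotic minimax bound when the distribution of the undetected values is unrestricted, even if $S$ and the distribution of the boxes are known.
\end{theorem}

A suitable $\lambda$ exists whenever $\log p=o(n)$. Like other oracle properties, Theorem \ref{t:eff} is pointwise in $\theta_0$; the uniform guarantees are Theorems \ref{t:set} and \ref{t:est}.

The next two results allow $s$ to grow. In them, $q^s$ is a lower bound on the probability that any given $s$ covariates are all observed. The search also needs a relevance condition, which says that omitting active covariates leaves a residual correlated with their recorded values.

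\begin{theorem}\label{t:alg}
(Computation.) Suppose Conditions \ref{c:iid} and \ref{c:q}--\ref{c:rel} hold. There are positive constants $\rho_0$ and $K$, depending only on $(b,\phi,R)$ and the constants $\Lambda,\kappa$ in those conditions, with the following property. If $k\ge s$, $\rho\le\rho_0$ and $nq^s\ge Ks^3\ell$, then with probability at least $1-2/n$,
\[
\|\tilde\theta-\theta_0\|_1\le\frac K\rho\Big(\frac{k^5\ell}{nq^s}\Big)^{1/2}.
\]
If every nonzero slope exceeds this bound in absolute value, then $\tilde\theta=\hat\theta^S$ on the same event.
\end{theorem}

When both theorems apply, with $k$ and $\rho$ fixed, the search thus computes the minimax likelihood estimator with probability tending to one.

For the converse, recall that a statistical query of tolerance $\tau$ submits a function $f(Y,B)$ with $|f|\le1$ and receives an arbitrary number within $\tau$ of its expectation \citep{Kearns}.

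\begin{theorem}\label{t:low}
(Lower bounds.)

(i) Fix $q\in(0,1)$. There are $\Lambda$, $\kappa$ and $K$, depending only on $(b,\phi,R,q)$, such that the following holds for $p\ge32$ and $3\le s\le p/2$. For every estimator there is a law satisfying Conditions \ref{c:iid} and \ref{c:q}--\ref{c:rel} under which, with probability at least $1/2$, its $\ell_1$ error is at least
\[
K^{-1}\min\Big\{\Big(\frac{\log p}{nq^s}\Big)^{1/2},\ \frac1s\Big\}.
\]

(ii) Fix $s\ge2$ and $R=9s$. There is a family of logistic models, one for each $S$ of size $s$, satisfying Conditions \ref{c:iid}--\ref{c:gram} with constants depending only on $s$, for which any statistical query algorithm of tolerance $\tau$ that finds $S$ with probability at least $1/2$ needs at least
\[
\tau^2\Big\{\frac12\binom{p-1}{s-1}-1\Big\}
\]
queries.
\end{theorem}

Suppose that $\log p=n^{o(1)}$ and $s\sim a\log n/\log(1/q)$. By Theorem \ref{t:alg} with $k=s$ and Theorem \ref{t:low}(i), the minimax error over this class is
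\[
n^{-(1-a)_+/2+o(1)} .
\]
A polynomial rate is therefore possible exactly when $a<1$, and it is then attained in polynomial time. Part (ii) shows that some condition such as relevance is needed for fast computation. In that family $\hat\theta$ recovers $S$ as soon as $n/\log p\to\infty$, but queries of tolerance $p^{-o(1)}$ must number $p^{s-1-o(1)}$.

\subsection{A single covariate}

For one censored covariate in the normal linear model, optimality can be made exact. Let $Y\sim N(X\beta+\gamma z,\sigma^2I)$, with unrestricted coefficients. The matrix $X$ is observed, and $z$ lies in the box $\mathcal Z$ whose undetected coordinates range over $[0,L]$. Assume that, on the complete cases, $(X,z)$ has full column rank and more rows than columns. Let $\hat\sigma^2$ be the unbiased complete case variance estimate, and let $t_\alpha$ be the upper $\alpha$ quantile of the corresponding $t$ distribution. Let $U$ be the residual sum of squares of $z$ on $X$ among the complete cases.

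To test $\gamma\le\gamma_0$ against $\gamma\ge\gamma_1$, where $\gamma_1>\gamma_0$, let $H$ project onto the orthogonal complement of the columns of $X$. Let $w$ be the shortest vector of the form
\begin{equation}\label{w}
H(\gamma_1z^1-\gamma_0z^0)/(\gamma_1-\gamma_0),\qquad z^0,z^1\in\mathcal Z .
\end{equation}
We reject when $w'Y-\max_{z^0\in\mathcal Z}\gamma_0w'z^0>t_\alpha\hat\sigma\|w\|_2$.

\begin{theorem}\label{t:one}
(Exact optimality.)

(i) The test has level $\alpha$ for every completion. For every $\gamma\ge\gamma_1$ and every completion, its power is that of a $t$-test with noncentrality at least $(\gamma-\gamma_0)\|w\|_2/\sigma$. Moreover $\|w\|_2^2\ge U$.

(ii) If $\sigma$ is known, the test using $\sigma$ and the normal quantile maximizes the minimum power over $\gamma\ge\gamma_1$, $\beta$ and $z$, among all tests of level $\alpha$.

(iii) For $\gamma_0=0$,
\begin{equation}\label{clip}
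\|w\|_2^2=\min_a\Big\{\sum_{\rm detected}(z_i-x_i'a)^2+\sum_{\rm undetected}\dist(x_i'a,[0,L])^2\Big\}.
\end{equation}
Here $w=Hz^*$, where $z^*$ replaces each nondetect by the point of $[0,L]$ nearest to $x_i'a$ at the minimizing $a$. Suppose the complete case regression of $z$ on $X$ predicts a value outside $[0,L]$ for at least one nondetect. Then the one-sided and two-sided tests based on $w'Y/(\hat\sigma\|w\|_2)$ have exact size and strictly greater power than the complete case $t$-tests, at every alternative and every completion.
\end{theorem}

The complete case $t$-test is thus inadmissible in this situation, without any assumption on the covariate. It is familiar that replacing a covariate by a surrogate preserves the level of a test for no effect \citep{TT}. Theorem \ref{t:one} identifies the substitution that is optimal and guarantees that it loses no power.

\section{Numerical results}

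The figures in this section are calculated from the formulas above; no simulation is involved. Suppose $X$ contains only an intercept. Then (\ref{clip}) prescribes substituting $L$ itself. If a proportion $\pi$ of the values of the covariate $Z$ is undetected, then
\[
\frac{\|w\|_2^2}{U}\ \longrightarrow\ 1+\pi\,\frac{\{E(Z\mid Z>L)-L\}^2}{\mathrm{var}(Z\mid Z>L)} .
\]
This is the guaranteed efficiency relative to complete case analysis for testing $\gamma=0$. Table \ref{tab} gives some values. The last row concerns a log concentration, for which $[0,L]$ is replaced by $(-\infty,L]$. The proof for $\gamma_0=0$ is unchanged in that case.

\begin{table}[htbp]
\centering
\caption{Guaranteed efficiency relative to the complete case test.}\label{tab}
\begin{tabular}{lccc}
\\
Distribution of $Z$ & $\pi=0.1$ & $\pi=0.3$ & $\pi=0.5$\\[3pt]
Uniform & 1.30 & 1.90 & 2.50\\
Exponential & 1.10 & 1.30 & 1.50\\
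Normal & 1.31 & 1.63 & 1.88
\end{tabular}
\end{table}

With many covariates the gain is much larger. In the example of the Introduction, the expected number of complete cases is $0.11$. If three of the thirty chemicals affect the response, the variance in Theorem \ref{t:eff} is that of an analysis of about $1715$ subjects.

\section{Discussion}

A nondetect costs information to the extent that it makes the linear predictor uncertain. With one exposure and a fixed nonzero effect, Theorem \ref{t:eff} confirms that complete case analysis cannot be improved to first order without further assumptions. This is where a correct covariate model, such as that of \citet{KN}, can add precision. For tests of no effect, for weak effects and for many exposures, substantial gains need no such model.

Theorem \ref{t:set}(i)--(ii) and the upper bounds in Theorem \ref{t:est} use only $\varpi_i\in I_i(\theta_0)$. They remain true if an exposure acts nonlinearly below its limit, provided that its contribution stays between the values at zero and at the limit. They also cover subject-specific limits, grouped covariates and bounded missing covariates, as long as (\ref{glm}) holds given the boxes.

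Some limitations remain. The general results assume bounded covariates and known dispersion, and their constants are conservative. The search procedure has the guarantee of Theorem \ref{t:alg}, but we have not shown that it shares the adaptivity of Theorem \ref{t:est}. Theorems \ref{t:alg} and \ref{t:low}(i) differ by a power of $s$ and by the use of $\ell$ in place of $\log p$. Exact constants at a fixed level are obtained only for one censored covariate in the normal model.

\section*{Appendix: regularity conditions}

Theorems \ref{t:set} and \ref{t:est} need only the assumptions of Section \ref{s:model}. For Theorems \ref{t:eff}--\ref{t:low}, let $P_A$ and $E_A$ denote probability and expectation given $\Delta_A=1$. Let $\theta^A$ maximize $E_A\{YD'\theta-b(D'\theta)\}$ over the $\theta\in\Theta$ supported on $A$, and put
\[
v^A=\cov_A\{c,\ Y-\dot b(D'\theta^A)\},\qquad a_A=\|(\theta_0)_{S\setminus A}\|_2 .
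\]

\begin{condition}\label{c:iid}
The triples $(Y_i,D_i,B_i)$ are independent copies of $(Y,D,B)$.
\end{condition}

\begin{condition}\label{c:fix}
The set $S$, the vector $(\theta_0)_S$ and the law of $(D_S,c_S,r_S)$ do not depend on $n$, and $\|\theta_0\|_1<R$. For some $r_0\in(0,1]$, each $r_j$ with $j\in S$ is either zero or at least $r_0$.
\end{condition}

\begin{condition}\label{c:gram}
For some $\kappa_0>0$, the eigenvalues of $E(\Delta_AD_AD_A')$ are at least $\kappa_0$ whenever $|A|\le2s$.
\end{condition}

\begin{condition}\label{c:q}
$\pr(\Delta_A=1)\ge q^s$ whenever $|A|\le s$.
\end{condition}

\begin{condition}\label{c:eig}
For some $\Lambda\ge1$ and all $|A|\le s$, under $P_A$ the covariance matrix of $(D_2,\dots,D_p)$ has eigenvalues in $[1/\Lambda,\Lambda]$, and that of $c$ has eigenvalues at most $\Lambda$.
\end{condition}

\begin{condition}\label{c:rel}
(Relevance.) For some $\kappa>0$, $\|v^A_{S\setminus A}\|_2\ge\kappa a_A$ whenever $|A|\le s$.
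\end{condition}

{\sc Remark}: Conditions \ref{c:gram} and \ref{c:q} concern only observed quantities, and require complete cases only on small sets of covariates. The requirement on $r_j$ in Condition \ref{c:fix} holds for fixed limits. Condition \ref{c:eig} excludes a common factor that loads strongly on a growing number of covariates. Lemma \ref{l:pop} verifies Condition \ref{c:rel} for independent covariates, with no requirement that the limits be small. It also does so for dependent covariates when the substitution error $c-D$ has a small covariance matrix.

\appendix
\section*{Supplementary Material}

\section{General results}

We use four standard facts, writing $\mathrm{KL}$ for Kullback--Leibler divergence.

\smallskip
(F1) For any event $\mathcal E$, $P(\mathcal E)+P^*(\mathcal E^c)\ge\exp\{-\mathrm{KL}(P,P^*)\}/2$ \citep[Lemma 2.6]{Tsybakov}.

\smallskip
(F2) (Fano's inequality.) If $\mathrm{KL}(P_m,P_0)\le x$ for $m=1,\dots,M$, any rule for identifying $m$ has average error probability at least $1-(x+\log2)/\log M$.

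\smallskip
(F3) (Bernstein's inequality.) If $E\exp|\xi|\le K_0$ and $0<x\le m$, the mean of $m$ independent copies of $\xi$ is within $K(x/m)^{1/2}$ of $E\xi$ with probability at least $1-2e^{-x}$, where $K$ depends only on $K_0$.

\smallskip
(F4) In a parametric model that is differentiable in quadratic mean with information $V^{-1}$, the local asymptotic minimax risk for any bowl-shaped loss is at least the expected loss under $N(0,V)$ \citep[Theorem 8.11]{vdV}.

\section{Technical lemmas}

Lemmas \ref{l:mgf} and \ref{l:unif} are conditional on the covariates and boxes. For $0<t\le1$, put
\[
\psi_t(\theta,\vartheta)=t^{-1}\log E\exp\{tT(\theta,\vartheta)\},\qquad
\delta(\theta)^2=\sum_i\dist\{\varpi_i,I_i(\theta)\}^2 .
\]
Note that $\delta(\theta_0)=0$.

\begin{lemma}\label{l:mgf}
For all $\theta,\vartheta\in\Theta$,
\begin{gather*}
\psi_1(\theta_0,\vartheta)\le0,\qquad \psi_t(\theta_0,\vartheta)\le-(1-tb_+/b_-)J(\theta_0,\vartheta),\\
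\psi_{1/2}(\theta,\vartheta)\le-b_-G(\theta,\vartheta)^2/(8\phi)+K\delta(\theta)^2 .
\end{gather*}
\end{lemma}

\begin{proof}
By (\ref{glm}),
\begin{equation}\label{psi}
t\phi\,\psi_t=\sum_i\big[b(\varpi_i+te_i)-b(\varpi_i)-t\{b(v_i)-b(u_i)\}\big].
\end{equation}
If $e_i>0$, then $u_i$ is the right endpoint of $I_i(\theta)$. The function $x\mapsto b(x+te_i)-b(x)$ is increasing, with derivative at most $b_+te_i$ on $[-R,R]$. Hence
\[
b(\varpi_i+te_i)-b(\varpi_i)\le b(u_i+te_i)-b(u_i)+b_+t|e_i|\,\dist\{\varpi_i,I_i(\theta)\}.
\]
The case $e_i<0$ is symmetric, and the case $e_i=0$ is trivial. By the Cauchy--Schwarz inequality,
\[
t\phi\,\psi_t\le\sum_i\{b(u_i+te_i)-(1-t)b(u_i)-tb(v_i)\}+tb_+\delta(\theta)G .
\]
The sum vanishes for $t=1$, which gives the first claim. Expanding $b(u_i+te_i)$ about $u_i$ bounds the sum by $-t\phi J+t^2b_+G^2/2$, and (\ref{JG}) gives the second. For $t=1/2$ the sum is at most $-b_-G^2/8$. The third claim then follows from $b_+\delta G\le b_-G^2/8+2b_+^2\delta^2/b_-$.
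\end{proof}

Let $\bar\theta\in\Gamma$ be obtained by rounding each coordinate of $\theta$ toward zero. Then $\|\theta-\bar\theta\|_1\le1/n$ and $s(\bar\theta)\le s(\theta)$. The number of grid points with $s(\vartheta)=j$ is at most $(2Rnp+1)(2Rnp^2)^{j-1}\le(e^\ell/2)^j$, so
\begin{equation}\label{kraft}
\sum_{\vartheta\in\Gamma}e^{-\ell s(\vartheta)}\le1 .
\end{equation}

\begin{lemma}\label{l:unif}
Fix $t\in(0,1]$. With probability at least $1-1/n$, for all $\theta,\vartheta\in\Theta$,
\[
T(\theta,\vartheta)\le\psi_t(\theta,\vartheta)+t^{-1}\{s(\theta)+s(\vartheta)+K\}\ell,\qquad
|T(\theta,\vartheta)-T(\theta,\bar\vartheta)|\le K\ell .
\]
In particular, taking $t=1/2$,
\begin{equation}\label{basic}
T(\theta,\vartheta)\le-\frac{b_-}{8\phi}G(\theta,\vartheta)^2+K\delta(\theta)^2+2\{s(\theta)+s(\vartheta)\}\ell+K\ell .
\end{equation}
\end{lemma}

\begin{proof}
By Markov's inequality and (\ref{kraft}), with probability at least $1-1/(2n)$,
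\[
t(T-\psi_t)(\theta,\vartheta)\le\{s(\theta)+s(\vartheta)\}\ell+\log(2n)\qquad\text{for all }\theta,\vartheta\in\Gamma .
\]
To pass from $\Gamma$ to $\Theta$, write $I_i(\theta)=[x_1,x_2]$ and $I_i(\vartheta)=[y_1,y_2]$. All four endpoints lie in $[-R,R]$ and are $1$-Lipschitz functions of the parameters in the $\ell_1$ norm. With $d_1=(y_1-x_2)_+$ and $d_2=(x_1-y_2)_+$,
\[
e_i=d_1-d_2,\qquad b(v_i)-b(u_i)=b(x_2+d_1)-b(x_2)+b(x_1-d_2)-b(x_1).
\]
Both expressions are $K$-Lipschitz in the endpoints. Rounding either argument therefore changes $T$ by at most $K(1+n^{-1}\sum_i|Y_i|)$. By (\ref{psi}) it changes $\psi_t$ by at most $K$, uniformly in $t$. Jensen's inequality gives
\[
E\exp\Big(n^{-1}\sum_i|Y_i|\Big)\le\max_iE\exp|Y_i|\le K,
\]
so $n^{-1}\sum_i|Y_i|\le K\ell$ with probability at least $1-1/(2n)$. This proves the first two inequalities, and Lemma \ref{l:mgf} gives (\ref{basic}).
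\end{proof}

In the next two lemmas $|A|\le s$, we write $\|h\|_A^2=E_A(D'h)^2$, and $K$ may also depend on $\Lambda$.

\begin{lemma}\label{l:pop}
Suppose Conditions \ref{c:iid} and \ref{c:eig} hold.

(i) We have $\|h\|_1\le Ks^{1/2}\|h\|_A$ if $s(h)\le2s$. Also $\|\theta^A-\theta_0\|_A\le Ka_A$ and $\|v^A\|_2\le Ka_A$.

(ii) Let $\eta=b_-/(2b_+\Lambda^{1/2})$. If the eigenvalues of $\cov_A(c-D)$ are at most $\eta^2$ for all $|A|\le s$, then Condition \ref{c:rel} holds with $\kappa=b_-/(2\Lambda)$.

(iii) If the covariates are independent, the limits are fixed, and $\cov(c_j,D_j)\ge\nu>0$ for $j\ge2$, then Condition \ref{c:rel} holds with $\kappa=b_-\nu$.
\end{lemma}

\begin{proof}
(i) Let $h_{-1}=(h_2,\dots,h_p)$. Condition \ref{c:eig} gives $\|h_{-1}\|_2\le\Lambda^{1/2}\|h\|_A$. Since $|h_1|\le|E_AD'h|+\|h_{-1}\|_1$, the first claim follows.

Let $u$ agree with $\theta_0$ on $S\setminus A$ and vanish elsewhere. Obtain $\theta^\circ$ from $\theta_0-u$ by adding $E_AD'u$ to the intercept. Then $\theta^\circ$ is supported on $A$, and it lies in $\Theta$ because $|E_AD'u|\le\|u\|_1$. Moreover
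\begin{equation}\label{center}
D'(\theta_0-\theta^\circ)=D'u-E_AD'u ,
\end{equation}
so $\|\theta^\circ-\theta_0\|_A^2\le\Lambda a_A^2$. At any $\theta\in\Theta$, the criterion defining $\theta^A$ falls short of its value at $\theta_0$ by an amount between $b_-\|\theta-\theta_0\|_A^2/2$ and $b_+\|\theta-\theta_0\|_A^2/2$. Comparing $\theta^A$ with $\theta^\circ$ proves the second claim.

Put $\zeta=\dot b(D'\theta_0)-\dot b(D'\theta^A)$. Then $v^A=\cov_A(c,\zeta)$ and $E_A\zeta^2\le b_+^2\|\theta^A-\theta_0\|_A^2$. Thus $\|v^A\|_2\le\Lambda^{1/2}b_+\|\theta^A-\theta_0\|_A$, which proves the third.

(ii) Write $d=\|\theta^A-\theta_0\|_A$, so that $a_A\le\Lambda^{1/2}d$. The first-order condition at $\theta^A$ gives $E_A\{\zeta D'(\theta^\circ-\theta^A)\}\le0$. By (\ref{center}),
\[
\cov_A(D'u,\zeta)=E_A\{\zeta D'(\theta_0-\theta^\circ)\}\ge E_A\{\zeta D'(\theta_0-\theta^A)\}\ge b_-d^2 .
\]
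Also $|\cov_A\{(c-D)'u,\zeta\}|\le\eta a_Ab_+d\le b_-d^2/2$. Hence $u'v^A\ge b_-a_A^2/(2\Lambda)$, and the Cauchy--Schwarz inequality completes the proof.

(iii) For $j\in S\setminus A$, independence gives $v_j^A=\cov_A\{c_j,\dot b(D'\theta_0)\}$. The recorded value $c_j$ is nondecreasing in $D_j$. Given the other coordinates, $\mathrm{sign}(\theta_{0j})\dot b(D'\theta_0)-b_-|\theta_{0j}|D_j$ is also nondecreasing in $D_j$. Two nondecreasing functions of one variable have nonnegative covariance, so $|v_j^A|\ge b_-\nu|\theta_{0j}|$.
\end{proof}

\begin{lemma}\label{l:samp}
Suppose Conditions \ref{c:iid}, \ref{c:q} and \ref{c:eig} hold, and $nq^s/(s^3\ell)$ exceeds a sufficiently large constant. With probability at least $1-1/n$, for all $|A|\le s$,
\[
n_A\ge nq^s/2,\qquad \|\hat\theta^A-\theta^A\|_1+\|\hat v^A-v^A\|_\infty\le K(s^3\ell/n_A)^{1/2}.
\]
\end{lemma}

\begin{proof}
There are at most $p^s$ sets $A$. By the binomial Chernoff bound, the first claim fails with probability at most $p^s\exp(-nq^s/8)\le1/(2n)$.

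Given the indicators $\Delta_{iA}$, the $n_A$ subjects are a random sample from $P_A$. Let $\hat E$ denote their empirical mean, and put $\xi=Y-\dot b(D'\theta^A)$. Apply (F3) with $x=3s\ell$ to the variables $c_j$ and $c_j\xi$, $j\le p$, and $D_jD_l$, $j,l\in A$. After a union bound, outside a further event of probability $1/(2n)$, all these empirical means are within $\epsilon_A=K(s\ell/n_A)^{1/2}$ of their expectations.

Let $h=\hat\theta^A-\theta^A$. By Lemma \ref{l:pop}(i) and the sample size condition,
\[
\hat E(D'h)^2\ge\|h\|_A^2-\epsilon_A\|h\|_1^2\ge\|h\|_1^2/(Ks).
\]
The two first-order conditions give $\hat E[\{Y-\dot b(D'\hat\theta^A)\}D'h]\ge0$ and $E_A(\xi D'h)\le0$. Since $D_A=c_A$ for these subjects,
\[
b_-\hat E(D'h)^2\le\hat E(\xi D'h)\le(\hat E-E_A)(\xi D'h)\le\epsilon_A\|h\|_1 .
\]
Hence $\|h\|_1\le Ks\epsilon_A$. Replacing $\theta^A$ by $\hat\theta^A$ changes each residual by at most $b_+\|h\|_1$. Therefore $\|\hat v^A-v^A\|_\infty\le2b_+\|h\|_1+K\epsilon_A$.
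\end{proof}

\section{Proofs of the theorems}

\subsection{Proof of Theorem \ref{t:set}}

(i) By Lemma \ref{l:mgf}, $E\exp T(\theta_0,\vartheta)\le1$. Markov's inequality and (\ref{kraft}) give
\[
\pr(\theta_0\notin\mathcal C)\le\sum_{\vartheta\in\Gamma}\alpha e^{-\ell s(\vartheta)}\le\alpha .
\]

(ii) Work on the event of Lemma \ref{l:unif} with $t=\varepsilon b_-/b_+$. If $\theta\in\mathcal C$, then
\[
T(\theta,\theta_0)\le T(\theta,\bar\theta_0)+K\ell\le\log(1/\alpha)+(s+K)\ell .
\]
On the other hand, Lemmas \ref{l:mgf} and \ref{l:unif} give
\[
T(\theta,\theta_0)=-T(\theta_0,\theta)\ge(1-\varepsilon)J(\theta_0,\theta)-t^{-1}\{s+s(\theta)+K\}\ell .
\]
Combining the two inequalities proves the claim.

(iii) Let $(u_i,v_i)$ be the closest pairs for $(\theta_0,\theta)$. Choose a completion with linear predictors $u_i$ under $\theta_0$, and another with linear predictors $v_i$ under $\theta$. Call the resulting laws $P$ and $P^*$. Under $P$, the variable $\log(dP/dP^*)$ has mean $J$ and variance $\sum_ie_i^2\ddot b(u_i)/\phi\le2b_+J/b_-$. By Chebyshev's inequality, it exceeds $x=J+(8b_+J/b_-)^{1/2}$ with probability at most $1/4$. Hence
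\[
P(\theta\notin\mathcal C^*)\le e^xP^*(\theta\notin\mathcal C^*)+1/4\le e^x\alpha+1/4\le1/2 .\tag*{\qedsymbol}
\]

\subsection{Proof of Theorem \ref{t:est}}

Work on the event (\ref{basic}). Since $\delta(\theta_0)=0$ and $\lambda\ge4\ell$, we have $Q(\theta_0)\le3\lambda s/2+K\ell$. Taking $\vartheta=\theta_0$ in the definition of $Q(\hat\theta)$ and using antisymmetry,
\begin{align*}
Q(\hat\theta)&\ge-T(\theta_0,\hat\theta)+\lambda\{s(\hat\theta)-s\}\\
&\ge b_-G(\theta_0,\hat\theta)^2/(8\phi)+\lambda s(\hat\theta)/2-3\lambda s/2-K\ell .
\end{align*}
As $Q(\hat\theta)\le Q(\theta_0)$, it follows that $G(\theta_0,\hat\theta)^2+\lambda s(\hat\theta)\le K\lambda s$. With (\ref{JG}), this proves (\ref{main}).

Next put $\theta_t=(1-t)\theta_0+t\hat\theta$ for $0<t\le1$. Coordinatewise, $t|\hat\theta|\le|\theta_t|+(1-t)|\theta_0|$, and so
\[
|\theta_0|+|\theta_t|\ge t(|\theta_0|+|\hat\theta|).
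\]
By (\ref{gap}), $G(\theta_0,\theta_t)\le tG(\theta_0,\hat\theta)$, even when coefficients change sign. Choose
\[
t=\min\{1,\ (2\phi/b_+)^{1/2}/G(\theta_0,\hat\theta)\}.
\]
Then $J(\theta_0,\theta_t)\le1$ and $s(\theta_t)\le K_1s$. For every seminorm,
\[
N(\hat\theta-\theta_0)=N(\theta_t-\theta_0)/t\le K(\lambda s)^{1/2}\omega_N(\theta_0).
\]

For the converse, use the closest completions for $\theta_0$ and the maximizer in the definition of $\omega_N(\theta_0)$. Their divergence is at most one. No estimate has error less than $\omega_N(\theta_0)/2$ at both values. By (F1), one of the two error probabilities is therefore at least $1/(4e)>1/11$.\hfill\qedsymbol

\subsection{Proof of Theorem \ref{t:eff}}

Write $\theta^*=\hat\theta^S$. It is the maximum likelihood estimator in a fixed canonical generalized linear model with bounded covariates, nonsingular information $V^{-1}$ and an interior true value. Hence $n^{1/2}(\theta^*-\theta_0)_S$ converges weakly to $N(0,V)$. In particular,
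\[
\delta(\theta^*)^2\le n\|\theta^*-\theta_0\|_1^2=O_p(1).
\]
Fix $\epsilon>0$ with $\epsilon<r_0|\theta_{0j}|/2$ for all $j\in S\setminus\{1\}$. With probability tending to one, (\ref{basic}) holds, $\delta(\theta^*)^2\le\ell$, $r_0|\theta_j^*|>\epsilon$ for these $j$, and
\begin{equation}\label{gram}
\sum_i\Delta_{iA}(D_i'h)^2\ge\frac{n\kappa_0}{4s}\|h\|_1^2\qquad\text{whenever }S(h)\subset A,\ |A|\le2s .
\end{equation}
Inequality (\ref{gram}) follows from Condition \ref{c:gram}: by (F3) and a union bound, the entries of all the matrices $n^{-1}\sum_i\Delta_{iA}D_{iA}D_{iA}'$ converge uniformly, because $\ell/n\to0$.

On this event $s(\theta^*)=s$. We claim that, for large $n$,
\begin{equation}\label{win}
T(\theta^*,\vartheta)-\lambda\{s(\vartheta)-s\}<0\qquad\text{for all }\vartheta\in\Theta,\ \vartheta\ne\theta^* .
\end{equation}

First suppose $s(\vartheta)>s$. Then $s+s(\vartheta)\le(2s+1)\{s(\vartheta)-s\}$, so (\ref{win}) follows from (\ref{basic}) and $\lambda/\ell\to\infty$.

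Next suppose $s(\vartheta)\le s$ and $\|\vartheta-\theta^*\|_1>\epsilon$. Applying (\ref{gram}) with $A=S\cup S(\vartheta)$ gives $G(\theta^*,\vartheta)^2\ge n\kappa_0\epsilon^2/(4s)$. Now (\ref{win}) follows from (\ref{basic}) and $\lambda/n\to0$.

Finally suppose $s(\vartheta)\le s$ and $\|\vartheta-\theta^*\|_1\le\epsilon$. Then $S(\vartheta)=S$. A subject with $\Delta_{iS}=0$ has $|c_i'(\vartheta-\theta^*)|\le\epsilon<r_i'|\theta^*|$, so $e_i=0$. Thus $T(\theta^*,\vartheta)$ is the log likelihood ratio of the subjects with $\Delta_{iS}=1$. It is negative, because their log likelihood is strictly concave by (\ref{gram}) and is maximized at $\theta^*$.

By (\ref{win}), $Q(\theta^*)=0$. For any other $\vartheta$,
\[
Q(\vartheta)\ge-T(\theta^*,\vartheta)+\lambda\{s(\vartheta)-s\}>0 .
\]
Hence $\hat\theta=\theta^*$.

For the lower bound, keep the law of the boxes fixed and let $\theta$ range over a small neighborhood of $\theta_0$ among vectors supported on $S$. When $\Delta_S=0$ we have $|c'(\theta_0-\theta)|<r'|\theta|$, so
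\[
D_j=c_j+r_j\,\mathrm{sign}(\theta_j)\,\frac{c'(\theta_0-\theta)}{r'|\theta|}
\]
defines a point of $B$. It satisfies $D'\theta=c'\theta_0$, which does not depend on $\theta$. When $\Delta_S=1$, take $D=c$. In this submodel $(\Delta_S,\Delta_SD_S,\Delta_SY)$ is sufficient, and follows a fixed smooth parametric model with information $V^{-1}$. Fact (F4) completes the proof.\hfill\qedsymbol

\subsection{Proof of Theorem \ref{t:alg}}

Work on the event of Lemma \ref{l:samp}. For small $\rho_0$, both errors in that lemma are at most $\tau_A/2$. Consider a set with $|A|\le s$.

If $w_j>0$, then $|\hat v_j^A|\le2|v_j^A|$. Lemma \ref{l:pop}(i) therefore gives $W^{1/2}\le K_2a_A$ for a constant $K_2$. For every $j\notin A$ we also have $w_j^{1/2}\ge|v_j^A|-3\tau_A/2$. Writing $W_S=\sum_{j\in S\setminus A}w_j$, Condition \ref{c:rel} yields
\begin{equation}\label{mass}
W_S^{1/2}\ge\kappa a_A-\tfrac32k^{1/2}\tau_A .
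\end{equation}

If the run does not stop at $A$, then $k^{1/2}\tau_A<(\rho W)^{1/2}$. Provided $\rho_0^{1/2}\le2\kappa/(5K_2)$, it follows that
\[
W_S^{1/2}\ge\big(\kappa/K_2-\tfrac32\rho^{1/2}\big)W^{1/2}\ge(\rho W)^{1/2}.
\]
So a draw from the weights selects an active covariate with probability at least $\rho$. At $A=S$ we have $W=0$, and the run stops. Each run therefore accepts a subset of $S$ with probability at least $\rho^s$. The probability that no run does so is at most $1/n$.

Outside this event, the reported set has $|A|\le s$. Since it was accepted, (\ref{mass}) and $W_S\le W\le k\tau_A^2/\rho$ give $\kappa a_A\le\frac52(k/\rho)^{1/2}\tau_A$. By Lemmas \ref{l:pop}(i) and \ref{l:samp},
\[
\|\tilde\theta-\theta_0\|_1\le\tau_A/2+Ks^{1/2}a_A\le\frac K\rho\Big(\frac{k^5\ell}{nq^s}\Big)^{1/2}.
\]
If every nonzero slope exceeds this bound, then $S\subset A$. As $|A|\le s$, we conclude that $A=S$.\hfill\qedsymbol

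\subsection{Proof of Theorem \ref{t:low}}

(i) Let every limit be $1/4$. Let the records of coordinates $2,\dots,p$ be independent, each being a nondetect with probability $1-q$, and otherwise $1/2$ or $1$ with equal probabilities. Let $\theta^*$ equal $R/(2s)$ in coordinates $2,\dots,s-1$ and zero elsewhere. For $m=s,\dots,p$, obtain $\theta^{(m)}$ from $\theta^*$ by setting coordinate $m$ to $t>0$.

Under $\theta^{(m)}$ put $D=c$, with one exception: if any of coordinates $2,\dots,s-1$ is undetected, give the first such coordinate the value $1/8-2stc_m/R$. Then $D'\theta^{(m)}=c'\theta^*$ for all subjects with such a nondetect. For the others, who have probability $q^{s-2}$, we have $D'\theta^{(m)}=c'\theta^*+tc_m$.

Take $\Lambda=64/q$, let $\eta\le q^{1/2}/16$ be as in Lemma \ref{l:pop}(ii), and require $t\le R\eta/(2s)$. Then $\theta^{(m)}\in\Theta$, $\|D-c\|_2\le\eta$ and $D\in B$. Under any $P_A$, a unit linear combination of $c_2,\dots,c_p$ has standard deviation between $q^{1/2}/4$ and $1$. Thus Condition \ref{c:eig} holds. Condition \ref{c:q} is immediate, and Lemma \ref{l:pop}(ii) gives Condition \ref{c:rel}.

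Let $P_0$ be the law of the sample when every linear predictor is $c'\theta^*$. Each of the $M=p-s+1\ge p/2\ge16$ laws above has divergence at most $nq^{s-2}b_+t^2/(2\phi)$ from $P_0$. Choose
\[
t=K^{-1}\min[\{\log p/(nq^s)\}^{1/2},\ 1/s]
\]
with $K$ large enough that $t\le R\eta/(2s)$ and this divergence is at most $(\log M)/4$. By (F2), every rule misidentifies some $m$ with probability at least $1/2$. The $\theta^{(m)}$ are $2t$ apart in the $\ell_1$ norm, which proves the claim.

(ii) We hide a parity-like function in the undetected values, and then use the orthogonality argument of \citet{Blum}. Put $m=s-1$ and $d=1/(12m)$. Let every limit be $1/2$. Let the records be independent, each being a nondetect with probability $2/3$, and otherwise $1/2+d$ or $1/2+2d$ with equal probabilities. For each $m$-element set $A^\circ\subset\{2,\dots,p\}$, take the linear predictor
\[
\varpi=1+6\sum_{j\in A^\circ}(D_j-1/2).
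\]
Its coefficient vector has $\ell_1$ norm less than $9s$.

When all coordinates in $A^\circ$ are detected, $\varpi\in[1,2]$, and $2Y-1$ has conditional mean $g=\tanh(\varpi/2)$. When exactly $l$ of them are undetected, let $\bar g$ be the average of $g$ over the $2^l$ ways of assigning detected values to those coordinates. Define
\[
F_{A^\circ}(B)=(-1/2)^l\,\bar g .
\]
For $l\ge1$, the interval of possible linear predictors contains $[-1,1]$, and $|F_{A^\circ}|\le\tanh(1)/2\le\tanh(1/2)$. We may therefore choose the undetected values, as functions of the records in $A^\circ$, so that $E(2Y-1\mid B)=F_{A^\circ}(B)$. Conditions \ref{c:iid}--\ref{c:gram} hold, since detected values are independent with variance $d^2/4$.

Averaging $F_{A^\circ}$ over the record of any one $j\in A^\circ$ gives zero, because $1/3+(2/3)(-1/2)=0$. The functions $F_{A^\circ}$ are thus mutually orthogonal, with $L_2$ norms at most one. Let $P_0$ be the law under which $Y$ is a fair coin independent of $B$. Any query can be written as $f=f_0(B)+(2Y-1)f_1(B)$ with $|f_1|\le1$. Its expectations under the model for $A^\circ$ and under $P_0$ differ by $E(f_1F_{A^\circ})$. By Bessel's inequality, this exceeds $\tau$ in absolute value for at most $\tau^{-2}$ sets.

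Answer each query by its $P_0$-expectation whenever that is permitted. Fix the internal randomness of an algorithm making at most $M$ queries. It receives the same answers for all but $M\tau^{-2}$ sets, and so succeeds for at most $1+M\tau^{-2}$ sets. Averaging over its randomness gives $1+M\tau^{-2}\ge\frac12\binom{p-1}{m}$.\hfill\qedsymbol

\subsection{Proof of Theorem \ref{t:one}}

(i) The vectors (\ref{w}) form a closed convex set, of which $w$ is the point of least norm. Since $Hw=w$,
\begin{equation}\label{kkt}
w'(\gamma_1z^1-\gamma_0z^0)\ge(\gamma_1-\gamma_0)\|w\|_2^2\qquad\text{for all }z^0,z^1\in\mathcal Z .
\end{equation}
Taking $z^0=z^1$ shows that $w'z\ge\|w\|_2^2$ for all $z\in\mathcal Z$.

On the complete cases, $w_i=z_i-x_i'a$ for some $a$. Hence $\|w\|_2^2\ge U>0$, and $w'Y$ is uncorrelated with the complete case residuals, so it is independent of $\hat\sigma$. The standardized statistic therefore has a noncentral $t$ distribution, with noncentrality
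\[
\Big(\gamma w'z-\max_{z^0\in\mathcal Z}\gamma_0w'z^0\Big)\Big/(\sigma\|w\|_2).
\]
This is nonpositive when $\gamma\le\gamma_0$, because $w'z>0$. When $\gamma\ge\gamma_1$, (\ref{kkt}) shows that the numerator is at least $(\gamma-\gamma_1)\|w\|_2^2+(\gamma_1-\gamma_0)\|w\|_2^2$, as required.

(ii) Let $z^0,z^1$ attain the minimum in (\ref{w}). For suitable values of $\beta$, the mean vectors under $(\gamma_0,z^0)$ and $(\gamma_1,z^1)$ differ by exactly $(\gamma_1-\gamma_0)w$. By the Neyman--Pearson lemma, every test of level $\alpha$ has power at most
\[
\Phi\{(\gamma_1-\gamma_0)\|w\|_2/\sigma-\Phi^{-1}(1-\alpha)\}
\]
at this alternative, where $\Phi$ is the standard normal distribution function. The calculation in (i) shows that our test has at least this power at every alternative.

(iii) For $\gamma_0=0$ we have $\|w\|_2^2=\min_{z\in\mathcal Z}\min_a\|z-Xa\|_2^2$. Minimizing first over $z$ gives (\ref{clip}) and the description of $z^*$. The first sum in (\ref{clip}) attains its minimum $U$ only at the complete case coefficient vector. Under the stated assumption the second sum is positive there, so $\|w\|_2^2>U$. The noncentrality $\gamma w'z/(\sigma\|w\|_2)$ vanishes at $\gamma=0$. Otherwise it has the sign of $\gamma$, and exceeds in absolute value the complete case noncentrality $\gamma U^{1/2}/\sigma$. The two statistics have the same degrees of freedom, so the power is strictly greater.\hfill\qedsymbol

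\end{document}
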